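# An Elementary Proof of the Convergence Rate for Partially Linear Functional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Wong, Li and Zhu (2019), the convergence rate of the COSSO estimator in a partially linear functional additive model (PLFAM) with a diverging number of estimated principal component scores. We expand each additive component in a sine series and project the errors onto the span of the scalar covariates and the low frequencies. Two second moment calculations then replace the entropy bounds, chaining and peeling behind the original proof, and both parts of the theorem follow from one inequality. The errors need only a finite variance, and no condition is placed on the design. The argument also reduces the factor $s^{6/5}$ in the rate to $s^{2/5}$, where $s$ is the number of components.

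**Key Words:** Additive model; COSSO; Functional data; Measurement error; Projection; Sobolev space.

**Short title:** Convergence Rate for PLFAM.

## 1 Introduction

A functional predictor is commonly summarized by its principal component scores, and the functional additive model of Müller and Yao (2008) gives each score a nonparametric effect on the response. Zhu et al. (2014) fit this model with the COSSO penalty of Lin and Zhang (2006). Wong et al. (2019) add a linear part, admit multivariate functional predictors, and let the number of scores grow with the sample size. Their main result, Theorem 1 of that paper, gives the convergence rate of the estimator when the scores are estimated with error.

The proofs known to us for this family of results rest on metric entropy. Lin and Zhang (2006, Theorem 2) treat a fixed number of observed covariates with Gaussian errors, and Zhu et al. (2014) treat a fixed number of estimated scores. Wong et al. (2019) orthogonalize each component against the scalar covariates and bound the entropy of the resulting random function classes. They then invoke the chaining and peeling argument of van de Geer (2000, Lemma 8.4), and solve an inequality with fractional powers in three cases. Entropy also underlies the theory for additive models with other penalties (Sadhanala and Tibshirani, 2019; Tan and Zhang, 2019).

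We show that Parseval's identity and the inequalities of Cauchy–Schwarz and Markov suffice. The main step bounds the inner product of the errors with any candidate function by a *linear* combination of the empirical norm and the penalty of that function. The two random coefficients are explicit, and their second moments can be bounded directly.

The ingredients have precedents. Splitting the errors by a low rank projection is the device of Dalalyan et al. (2017) for the Lasso, which Ortelli and van de Geer (2021) extend to trend filtering. These are the closest arguments to ours. They concern $\ell_1$ penalties and Gaussian errors, and pay a logarithmic factor for a maximum over the dictionary; for COSSO a convergent sum of squares takes the place of that maximum. Cutting a spectral expansion and applying Cauchy–Schwarz to both pieces is standard for local Rademacher complexities (Mendelson, 2002; Bartlett et al., 2005). Kloft and Blanchard (2011) do so for sums of kernel norms, assuming uncorrelated components. Eggermont and LaRiccia (2009) use second moment bounds on the noise for smoothing splines, and absorbing noise into the penalty is routine in Lasso theory (Bühlmann and van de Geer, 2011). From Wong et al. (2019) we keep the plan of working first at the estimated scores and passing to the true scores by a derivative bound. No result of these papers is used in our proofs.

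Sections 2 and 3 describe the model and the estimator, Section 4 states the results, and Section 5 compares the proofs. The supplementary material following the references contains the complete argument.

## 2 Model and Assumptions

Let $\bar{\mathbb F}$ be the space of functions $f$ on $[0,1]$ with $f$ and $f'$ absolutely continuous, $f''\in L^2[0,1]$ and $\int_0^1 f=0$. Its norm is given by

$$
\|f\|^2=\Big(\int_0^1 f'\Big)^2+\int_0^1 (f'')^2 .
$$

Let $\mathbb M$ be the space of functions

$$
m(\boldsymbol u,\boldsymbol\zeta)=\boldsymbol u^\intercal\boldsymbol\theta+\sum_{k=1}^s f_k(\zeta_k),\qquad \boldsymbol\theta\in\mathbb R^{p+1},\quad f_k\in\bar{\mathbb F},
$$

with the seminorm $J(m)=\sum_{k=1}^s\|f_k\|$. Here $p$ is fixed and $s=s_n$ is any sequence of positive integers. The PLFAM is

$$
y_i=m_0(\boldsymbol u_i,\boldsymbol\zeta_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $m_0\in\mathbb M$, the vector $\boldsymbol u_i=(1,\boldsymbol z_i^\intercal)^\intercal$ holds the scalar covariates, and $\boldsymbol\zeta_i\in[0,1]^s$ holds the transformed principal component scores. The scores are not observed. Estimates $\widehat{\boldsymbol\zeta}_i\in[0,1]^s$ are computed from the functional predictors.

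Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\intercal$, and let $\mathcal G$ be the $\sigma$-field generated by $\{\boldsymbol u_i,\boldsymbol\zeta_i,\widehat{\boldsymbol\zeta}_i\}_{i=1}^n$. The following assumption is in force throughout.

**Assumption 1** *For some constant $\sigma>0$, the matrix $\sigma^2\boldsymbol I-\mathbb E(\varepsilon\varepsilon^\intercal\mid\mathcal G)$ is almost surely positive semi-definite.*

This holds in the model of Wong et al. (2019), where the errors have mean zero and a common variance, and are independent of each other and of the predictors.

## 3 Estimation

For $a,b\in\mathbb R^n$, put $(a,b)_n=a^\intercal b/n$ and $\|a\|_n^2=(a,a)_n$. Inside these brackets, $m\in\mathbb M$ stands for its values at the true scores, and $m^*$ for its values at the estimated scores:

$$
m=\{m(\boldsymbol u_i,\boldsymbol\zeta_i)\}_{i=1}^n,\qquad m^*=\{m(\boldsymbol u_i,\widehat{\boldsymbol\zeta}_i)\}_{i=1}^n .
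$$

With $y=(y_1,\dots,y_n)^\intercal$, the COSSO estimator $\widehat m$ minimizes

$$
\ell(m)=\|y-m^*\|_n^2+\tau_n^2J(m) \tag{2}
$$

over $\mathbb M$. The second order Sobolev space and the unit sampling weights are those of the theory in Wong et al. (2019, Section 4.2). The tuning parameter $\tau_n>0$ may depend on all of the data.

## 4 Theoretical Results

The accuracy of the scores is described by the condition that, for some constants $C,\beta>0$,

$$
\mathbb E(\widehat\zeta_{ik}-\zeta_{ik})^2\le Cn^{-1}k^{2\beta}\qquad\text{for all } i\le n,\ k\le s. \tag{3}
$$

**Theorem 1**

*(i) Suppose that (3) holds, $J(m_0)=\mathcal O(1)$ and $\tau_n^{-1}=\mathcal O_p(\min\{n^{2/5}s^{-2/5},\,n^{1/2}s^{-(1/2+\beta)}\})$. Then*

$$
\|\widehat m-m_0\|_n=\mathcal O_p(\tau_n),\qquad J(\widehat m)=\mathcal O_p(1).
$$

*(ii) Suppose that $J(m_0)=0$ and $\tau_n^{-1}=\mathcal O_p(n^{1/4}s^{-1})$. Then*

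$$
\|\widehat m-m_0\|_n=\mathcal O_p(n^{-1/2}),\qquad J(\widehat m)=\mathcal O_p(n^{-1}\tau_n^{-2}).
$$

Since $s^{-6/5}\le s^{-2/5}$ and $s^{-3}\le s^{-1}$, the original theorem is a special case.

**Corollary 1 (Theorem 1 of Wong et al. (2019))** *Let (3) hold. When $0<J(m_0)<\infty$ and $\tau_n^{-1}=\mathcal O_p(\min\{n^{2/5}s^{-6/5},\,n^{1/2}s^{-(1/2+\beta)}\})$, the estimator satisfies $\|\widehat m-m_0\|_n=\mathcal O_p(\tau_n)$ and $J(\widehat m)=\mathcal O_p(1)$. When $J(m_0)=0$ and $\tau_n\asymp n^{-1/4}s^3$, it satisfies $\|\widehat m-m_0\|_n=\mathcal O_p(n^{-1/2})$ and $J(\widehat m)=\mathcal O_p(n^{-1/2}s^{-6})$.*

**Remarks:**

1. The original statement also assumes that $\mathbb E(\boldsymbol u_1\boldsymbol u_1^\intercal)$ is non-singular. Its proof further takes $\boldsymbol u_i\in[0,1]^{p+1}$ and uses a maximal inequality designed for sub-Gaussian errors. None of these conditions is needed here.

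2. As in the original proof, $J(m_0)<\infty$ means a bound that does not depend on $n$. The conclusion can fail otherwise. Take $s=1$, $\tau_n=n^{-2/5}$ and $m_0=n(\zeta_1-1/2)$, with $\widehat\zeta_{i1}=\zeta_{i1}$ i.i.d. uniform and independent of the $\boldsymbol u_i$. The $\|\cdot\|_n$-distance from $m_0$ to the functions $\boldsymbol u^\intercal\boldsymbol\theta$ is of order $n$, while that from $\widehat m$ is at most $2J(\widehat m)$ by Lemma 1 below.

3. For principal component scores, Wong et al. (2019) take $\beta=1$ and obtain the rate $(s^3/n)^{2/5}$. Theorem 1 gives $\max\{(s/n)^{2/5},(s^3/n)^{1/2}\}$, which is of smaller order whenever $s\to\infty$ and $s^3/n\to0$. For fixed $s$, both rates are $n^{-2/5}$.

## 5 Concluding Remarks

### 5.1 Comparison with the entropy proof

The scalar covariates enter our argument as $p+1$ additional directions in a projection. There is thus no reparametrization, no separate estimate of the linear part, and no matrix to invert. Uniformity over $\mathbb M$ comes from Cauchy–Schwarz, so covering numbers and tail bounds do not arise. Because the noise bound is linear, the inequality $2ab\le 2a^2+b^2/2$ replaces the case analysis. The two parts of Theorem 1 are then two substitutions in the same proposition.

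### 5.2 Scope

The only property of $\widehat m$ that we use is $\ell(\widehat m)\le\ell(m_0)$. Condition (3) is a hypothesis here, as it is in the original theorem. We do not revisit its verification, or the separate result of Wong et al. (2019) on asymptotic normality for fixed $s$. We do not claim that the dependence on $s$ in Theorem 1 is optimal.

---

# Supplementary Material

## A Theory for PLFAM

Write $q=\widehat m-m_0$ and $J_0=J(m_0)$, and measure the error in the scores by

$$
D=2\Big\{\frac1n\sum_{i=1}^n\max_{k\le s}(\widehat\zeta_{ik}-\zeta_{ik})^2\Big\}^{1/2}.
$$

All scores lie in $[0,1]$, so $D\le2$. Both parts of Theorem 1 follow from one bound.

**Proposition 1** *Let $t_n>0$ be a non-random sequence with $\tau_n^{-1}=\mathcal O_p(t_n^{-1})$. Then*

$$
\|q^*\|_n^2+\tau_n^2J(q)=\mathcal O_p\Big\{\frac1n+\Big(\frac{s}{nt_n}\Big)^{4/3}+D^2J_0^2+\tau_n^2J_0\Big\}. \tag{S.1}
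$$

We need two lemmas, which are proved in Section A.3. For $x\in[0,1]$, define

$$
\varphi_1(x)=x,\qquad \varphi_{j+1}(x)=\frac{\sqrt2\,\sin(\pi jx)}{(\pi j)^2},\quad j\ge1 .
$$

Since $\sqrt2\,(j+1)^2\le\pi^2j^2$, we have $|\varphi_j|\le j^{-2}$ for all $j\ge1$.

**Lemma 1 (Sine expansion)** *Every $f\in\bar{\mathbb F}$ has a uniformly convergent expansion $f=f(0)+\sum_{j\ge1}c_j\varphi_j$ with $\sum_{j\ge 1} c_j^2=\|f\|^2$, and $\sup|f'|\le2\|f\|$. Consequently,*

$$
\|m-m^*\|_n\le DJ(m)\qquad\text{for all } m\in\mathbb M. \tag{S.2}
$$

**Lemma 2 (Noise bound)** *For every real $N>0$, there are random variables $A,B\ge0$ such that*

$$
|(\varepsilon,m^*)_n|\le A\|m^*\|_n+BJ(m)\qquad\text{for all } m\in\mathbb M, \tag{S.3}
$$

*and*

$$
\mathbb EA^2\le\frac{\sigma^2(p+1+sN)}{n},\qquad \mathbb EB^2\le\frac{2\sigma^2s}{nN^3}.
$$

### A.1 Proof of Proposition 1

Fix $\delta>0$, and choose $\eta>0$ such that $\mathbb P(\tau_n<\eta t_n)\le\delta$ for all large $n$. Apply Lemma 2 with

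$$
N=K\Big(\frac{s}{nt_n^4}\Big)^{1/3},\qquad K=\Big(\frac{32\sigma^2}{\delta\eta^4}\Big)^{1/3}.
$$

By Markov's inequality, $\mathbb P(4B>\eta^2t_n^2)\le 16\,\mathbb EB^2/(\eta t_n)^4\le\delta$. Applying Markov's inequality also to $A^2$, we find that for all large $n$, with probability at least $1-3\delta$,

$$
4B\le\tau_n^2\qquad\text{and}\qquad A^2\le\frac{\sigma^2}{\delta}\Big\{\frac{p+1}{n}+K\Big(\frac{s}{nt_n}\Big)^{4/3}\Big\}. \tag{S.4}
$$

Now expand the squares in $\ell(\widehat m)\le\ell(m_0)$, using $y-m_0^*=\varepsilon+m_0-m_0^*$ and $J(q)\le J(\widehat m)+J_0$. With (S.2) and (S.3), this gives

$$
\begin{aligned}
\|q^*\|_n^2+\tau_n^2J(q)&\le2(\varepsilon+m_0-m_0^*,\,q^*)_n+2\tau_n^2J_0\\
&\le2(A+DJ_0)\|q^*\|_n+2BJ(q)+2\tau_n^2J_0 .
\end{aligned}
$$

In the last line, the first term is at most $2(A+DJ_0)^2+\|q^*\|_n^2/2$. On the event (S.4), the second is at most $\tau_n^2J(q)/2$. Hence, on that event,

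$$
\|q^*\|_n^2+\tau_n^2J(q)\le8A^2+8D^2J_0^2+4\tau_n^2J_0 .
$$

Inserting the bound on $A^2$ from (S.4) proves (S.1), because $\delta$ is arbitrary and $K$ does not depend on $n$. ∎

### A.2 Proof of Theorem 1

By (S.2),

$$
\|q\|_n\le\|q^*\|_n+DJ(q). \tag{S.5}
$$

(i) Take $t_n=\max\{(s/n)^{2/5},\,n^{-1/2}s^{1/2+\beta}\}$, so that $t_n=\mathcal O_p(\tau_n)$. We have $n^{-1}\le t_n^2$, and $s/n\le t_n^{5/2}$ gives $\{s/(nt_n)\}^{4/3}\le t_n^2$. Bounding the maximum in $D$ by a sum and using (3),

$$
\mathbb ED^2\le4Cn^{-1}s^{1+2\beta}\le4Ct_n^2,
$$

so $D=\mathcal O_p(\tau_n)$. The right side of (S.1) is therefore $\mathcal O_p(\tau_n^2)$, which gives $\|q^*\|_n=\mathcal O_p(\tau_n)$ and $J(q)=\mathcal O_p(1)$. Thus $J(\widehat m)\le J(q)+J_0=\mathcal O_p(1)$, and $\|q\|_n=\mathcal O_p(\tau_n)$ by (S.5).

(ii) Take $t_n=sn^{-1/4}$. Then $\{s/(nt_n)\}^{4/3}=n^{-1}$ and $J_0=0$, so the right side of (S.1) is $\mathcal O_p(n^{-1})$. Hence $\|q^*\|_n=\mathcal O_p(n^{-1/2})$ and

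$$
J(\widehat m)=J(q)=\mathcal O_p(n^{-1}\tau_n^{-2})=\mathcal O_p(n^{-1/2}s^{-2}).
$$

Since $D\le2$, (S.5) gives $\|q\|_n=\mathcal O_p(n^{-1/2})$. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** The functions $\varphi_{j+1}''(x)=-\sqrt2\sin(\pi jx)$, $j\ge1$, form an orthonormal basis of $L^2[0,1]$. Write $f''=\sum_{j\ge2}c_j\varphi_j''$ and put $c_1=\int_0^1f'$. Parseval's identity gives $\sum_{j\ge1}c_j^2=\|f\|^2$. Moreover,

$$
\sum_{j\ge1}\sup|\varphi_j'|^2=1+\sum_{j\ge1}\frac{2}{(\pi j)^2}=\frac43 ,
$$

so by Cauchy–Schwarz the series $\sum_{j\ge1}c_j\varphi_j'$ converges uniformly and is bounded in absolute value by $2\|f\|$.

Termwise integration of the series for $f''$ shows that $f'-\sum_{j\ge1}c_j\varphi_j'$ is constant. The constant is zero, since both $f'$ and the series have integral $c_1$ over $[0,1]$. This proves the bound on $f'$, and a second integration gives the expansion of $f$. Finally, the mean value theorem yields

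$$
|m(\boldsymbol u_i,\boldsymbol\zeta_i)-m(\boldsymbol u_i,\widehat{\boldsymbol\zeta}_i)|\le\sum_{k=1}^s2\|f_k\|\,|\widehat\zeta_{ik}-\zeta_{ik}|\le2J(m)\max_{k\le s}|\widehat\zeta_{ik}-\zeta_{ik}|,
$$

which implies (S.2). ∎

**Proof of Lemma 2.** Let $v_{kj}=\{\varphi_j(\widehat\zeta_{ik})\}_{i=1}^n$, so that $\|v_{kj}\|_n\le j^{-2}$. Let $\boldsymbol U$ be the matrix with rows $\boldsymbol u_i^\intercal$. Let $\boldsymbol H$ be the orthogonal projection of $\mathbb R^n$ onto the span of the columns of $\boldsymbol U$ and the vectors $v_{kj}$ with $k\le s$ and $1\le j\le N$; there are no such $v_{kj}$ if $N<1$. Then $\boldsymbol H$ is $\mathcal G$-measurable and has rank at most $p+1+sN$. Put

$$
e=(\boldsymbol I-\boldsymbol H)\varepsilon,\qquad A=\|\boldsymbol H\varepsilon\|_n,\qquad B^2=\sum_{k=1}^s\sum_{j>N}(e,v_{kj})_n^2 .
$$

Given $m\in\mathbb M$, expand each component $f_k$ by Lemma 1, with coefficients $c_{kj}$. The vector $e$ is orthogonal to the columns of $\boldsymbol U$, which include the constant vector, and to every $v_{kj}$ with $j\le N$. Therefore

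$$
(\varepsilon,m^*)_n=(\boldsymbol H\varepsilon,m^*)_n+\sum_{k=1}^s\sum_{j>N}c_{kj}\,(e,v_{kj})_n .
$$

Since $\sum_{k,j}c_{kj}^2=\sum_k\|f_k\|^2\le J(m)^2$, applying Cauchy–Schwarz to each of the two terms gives (S.3).

By Assumption 1, $\mathbb E(A^2\mid\mathcal G)\le\sigma^2\operatorname{tr}(\boldsymbol H)/n\le\sigma^2(p+1+sN)/n$. Likewise, since $(e,v_{kj})_n=(\varepsilon,(\boldsymbol I-\boldsymbol H)v_{kj})_n$,

$$
\mathbb E\{(e,v_{kj})_n^2\mid\mathcal G\}\le\frac{\sigma^2}{n}\|(\boldsymbol I-\boldsymbol H)v_{kj}\|_n^2\le\frac{\sigma^2}{nj^4}.
$$

With $M=\lfloor N\rfloor+1$, we have $\sum_{j>N}j^{-4}\le M^{-4}+M^{-3}/3\le2N^{-3}$. Summing over $k\le s$ and $j>N$ gives the bound on $\mathbb EB^2$. ∎
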